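# Kernel hedging under measurable volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the kernel hedging algorithm of Muça Cirone and Salvi [21] can learn a hedge in markets whose volatility cannot be learned. We consider all Markov diffusions with bounded, merely measurable coefficients and uniformly elliptic covariance. In this class the coefficients cannot be estimated uniformly, and even exact knowledge of them need not determine option prices. Nevertheless, with an explicit operator-valued kernel, the hedge trained on $N$ paths has excess quadratic risk $O(N^{-\gamma})$, uniformly over the class and over bounded Lipschitz path-dependent payoffs. With the untruncated signature kernel it also converges uniformly. The proofs rest on a new regularity theorem: every such diffusion has the martingale representation property, even when weak uniqueness fails, and its discrete hedging error decays at a polynomial rate that depends only on the dimension and the bounds on the coefficients. A lower bound valid for all algorithms shows that $\gamma$ must deteriorate with both the dimension and the ellipticity ratio.

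## 1 Introduction

The classical route to a hedge has two steps: fit a volatility model, then differentiate its pricing function. Data-driven methods omit the first step and fit the strategy to observed paths. They deserve to be called model-free if the amount of data they need can be bounded in advance, with no knowledge of the form or regularity of the volatility. We ask whether such a bound exists.

Classical theory gives little reason to expect one. Rates for discrete hedging are known for diffusions with smooth or Lipschitz coefficients [9, 10, 29], and hedging in irregular one-dimensional markets is studied in [1]. With measurable, uniformly elliptic coefficients in dimension at least three, the picture changes. The martingale problem can have several solutions [22, 24], so the volatility does not determine prices. Interior $W^{1,1}$ estimates fail as well [18], so the delta has no a priori bound even in $L^1$. Completeness of the market is equivalent to extremality of its law [13], and the relation between extremality and the Markov property goes back to [14, 27]. To our knowledge, it was not known whether every Markov solution with such coefficients gives a complete market.

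On the learning side, [3] parametrises strategies by neural networks and [19] by truncated signatures. Muça Cirone and Salvi [21] observed that, for strategies in a reproducing kernel Hilbert space (RKHS), the profit and loss is an inner product with a feature $\Phi$ of the path. Hedging then becomes a convex problem, with an explicit solution for the quadratic loss. Their approximation theorem concerns a fixed model and a compact set of paths, and does not bound the out-of-sample risk.

Later work has produced global density theorems for signatures [5, 6], learned kernels [7], hedges built from Itô signatures [11], and error bounds for truncated signature regression [12]. The closest statistical result is that of Bayer and Kellermann [2]. They obtain a rate for signature kernel ridge regression when the target belongs to the RKHS, and consistency for a fixed law when it does not. None of these results is uniform over a class of markets with no regularity.

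**Contributions.** We work with all uniformly elliptic Markov diffusions with bounded measurable coefficients. Either all coordinates are traded and the drift is arbitrary, or some coordinates are untraded signals and prices are martingales.

1. Every law in this class has the martingale representation property. Bounded Lipschitz path-dependent claims are represented on any grid of mesh $h$ with squared error $O(h^\gamma)$, uniformly over the class (Theorem 1).
2. The signature kernel hedge of [21] converges to the optimal hedge, uniformly over these models and payoffs (Theorem 2).
3. With a kernel obtained by splicing observed paths into the payoff, the same algorithm converges at a uniform polynomial rate (Theorem 3). It needs no information about the model, not even the ellipticity constant.
4. No algorithm attains an exponent better than $O(1/(n\log\kappa))$, where $n\ge4$ is the dimension and $\kappa$ is a large ellipticity constant (Theorem 4). Without the Markov property or the ellipticity bound, uniform convergence is impossible.

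The main new tool is an excess-decay estimate for martingales of the form $u(t,Z_t)$, where $u$ is only Hölder continuous (Proposition 2). It takes the place of the missing gradient estimates.

**Outline of the paper.** Section 2 sets up the hedging problem and reduces it to an approximation problem. Section 3 solves the latter for the two kernels. Section 4 develops the regularity theory and proves Theorem 1; it relies only on the classical facts collected in Appendix A. Section 5 contains the lower bounds.

## 2 Motivating Problem - Quadratic Hedging with Unknown Dynamics

Let $\Omega$ be the space of continuous paths $x:[0,1]\to\mathbb R^n$ with $x_0=0$, with the supremum norm. Let $Z$ be the coordinate process, and write
$$\mathcal F_t=\sigma(Z_s:s\le t),\qquad \mathcal G_t=\sigma(Z_s:s\ge t),\qquad Z_{s,t}=Z_t-Z_s .$$

**Definition 1.** Let $\kappa\ge1$. The process $Z$ is *$\kappa$-elliptic* under $\mathbb P$ if $Z=\int b\,dt+M$, where $M$ is a continuous martingale with $[M]=\int a\,dt$, and $a,b$ are progressively measurable with
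$$|b|\le\kappa,\qquad \kappa^{-1}\mathrm{Id}\le a\le\kappa\,\mathrm{Id}.$$
The class $\mathcal P(n,\kappa)$ consists of the laws for which, in addition,

- $a_t=a(t,Z_t)$ and $b_t=b(t,Z_t)$ for some Borel functions $a$ and $b$;
- $\mathbb E[H\mid\mathcal F_t]=\mathbb E[H\mid Z_t]$ for every $t$ and every bounded $\mathcal G_t$-measurable $H$.

Every pair of Borel coefficients satisfying these bounds has at least one such law [14]. Unless stated otherwise, $C,c>0$ and $\gamma\in(0,1]$ depend only on $n$ and $\kappa$, and may change from line to line.

**Example 1.** Let $n\ge2$ and let $Z^2,\dots,Z^n$ be independent Brownian motions. Divide the space of $(t,z^2,\dots,z^n)$ into cells of duration $r^2$ and side $r$. Let the variance rate of $Z^1$ be $1$ or $2$ according to independent coins attached to the cells. A path meets a given cell in $\{t\ge1/2\}$ with probability $O(r^{n-1})$. For fixed $N$ and small $r$, the coin of that cell is therefore almost independent of a sample of $N$ paths. Hence no estimator of $a$ is uniformly consistent over $\mathcal P(n,2)$, even in $L^1_{\rm loc}$.

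Let $\Pi$ be the set of $1$-Lipschitz payoffs $\pi:\Omega\to[-1,1]$. A *strategy* is a progressively measurable process $\theta$ with
$$\|\theta\|_{\mathbb P}^2:=\mathbb E_{\mathbb P}\int_0^1|\theta_t|^2dt<\infty .$$
Given a partition $\mathcal T=\{t_i\}$, a *$\mathcal T$-strategy* is one that is constant on each $[t_i,t_{i+1})$.

### 2.1 The Market

Fix $\mathbb P\in\mathcal P(n,\kappa)$. The first $d$ coordinates of $Z$ are discounted prices or log-prices, shifted to start at zero. The gains process $R\in\mathbb R^d$ has components $R^i=Z^i$ for prices and $R^i=Z^i+\frac12[Z^i]$ for log-prices. The other coordinates are signals. We treat two cases.

**(A) All coordinates are traded.** Here $d=n$ and there is no further assumption. Put $\xi=R$, and let $\mathbb Q$ be the Girsanov transform of $\mathbb P$ under which $R$ is a martingale.

**(B) Signals are present.** Here $d<n$ and we assume that $R$ is a $\mathbb P$-martingale. Put $\mathbb Q=\mathbb P$ and
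$$\xi=\int a^{ZR}(a^{RR})^{-1}dR\in\mathbb R^n ,$$
where $a^{ZR}$ consists of the first $d$ columns of $a$, and $a^{RR}$ is its upper $d\times d$ block. The components of $\xi$ are the gains of $n$ continuously rebalanced portfolios. Their weights are read off the quadratic covariation of the current path, which is part of the lead-lag lift used in [21].

In both cases let $D$ be the density process of $\mathbb Q$ with respect to $\mathbb P$. Its Girsanov kernel is a bounded function of $(t,Z_t)$. Thus $D_1/D_t$ is $\mathcal G_t$-measurable and has bounded conditional moments of every real order. It follows that $\mathbb Q\in\mathcal P(n,n\kappa)$. Whenever a market is under discussion, $M$ denotes the martingale part of $Z$ under $\mathbb Q$.

The *excess risk* of a capital $y\in\mathbb R$ and a strategy $\theta$ is
$$\mathcal E(y,\theta)=\mathbb E_{\mathbb P}\Big(\pi-y-\int_0^1\theta\cdot d\xi\Big)^2-\inf_{y',\theta'}\mathbb E_{\mathbb P}\Big(\pi-y'-\int_0^1\theta'\cdot dR\Big)^2 .$$
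The infimum is over all capitals and strategies, so the benchmark is a trader who knows $\mathbb P$ and trades continuously.

### 2.2 Feature Map and Estimator

We use the construction of [21]. Let $\mathsf k$ be a scalar kernel on histories $x|_{[0,t]}$, let $K=\mathsf k\,\mathrm{Id}_n$, and let $\mathcal H_K$ be the associated RKHS. Let $\tau(t)$ be the last date, not later than $t$, of a deterministic grid of mesh $\Delta$. We also allow $\tau(t)=t$, in which case $\Delta=0$. Define the Itô integral
$$\Phi_Z=\int_0^1K(Z|_{[0,\tau(t)]},\cdot)\,d\xi_t\in\mathcal H_K .$$
For $f\in\mathcal H_K$, the strategy $\theta^f_t=f(Z|_{[0,\tau(t)]})$ has gain $\langle f,\Phi_Z\rangle$.

Given independent paths $X^1,\dots,X^N$ with law $\mathbb P$, the *kernel hedge* is
$$(\hat y,\hat f)=\operatorname*{arg\,min}_{y\in\mathbb R,\ f\in\mathcal H_K}\ \frac1N\sum_{i=1}^N\big(\pi(X^i)-y-\langle f,\Phi_{X^i}\rangle\big)^2+\lambda\big(y^2+\|f\|^2\big),\qquad\lambda=N^{-1/4}.\tag{1}$$
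This is the quadratic problem of [21], with the capital fitted as well. It is solved by one linear system with Gram matrix $1+\langle\Phi_{X^i},\Phi_{X^j}\rangle$. We write $\hat{\mathcal E}=\mathcal E(\hat y,\theta^{\hat f})$, and $\mathbb E\hat{\mathcal E}$ for its mean over the training data.

### 2.3 Well Posedness

We first need to know that the optimal hedge has some regularity, although the coefficients have none.

**Theorem 1 (Completeness).** *Let $\mathbb P\in\mathcal P(n,\kappa)$, and let $M$ be the martingale part of $Z$ under $\mathbb P$.*

*(i) Every $\pi\in L^2(\mathbb P)$ can be written as $\pi=\mathbb E\pi+\int_0^1\phi\cdot dM$ for a strategy $\phi$.*

*(ii) If $\pi\in\Pi$ and $\mathcal T$ is a partition of mesh at most $h$, then some $\mathcal T$-strategy $\theta$ satisfies $\|\phi-\theta\|_{\mathbb P}^2\le Ch^\gamma$.*

*Proof.* See Section 4.4. $\square$

By [13], part (i) says that every Markov solution of a uniformly elliptic martingale problem with bounded measurable coefficients is an extreme point of the set of all solutions.

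### 2.4 Recasting the Problem

Fix $\pi\in\Pi$. Apply Theorem 1 under $\mathbb Q$, and put $\pi^*=\mathbb E_{\mathbb Q}\pi+\int_0^1\phi\cdot d\xi$. By the Burkholder–Davis–Gundy (BDG) inequality, $\int|\phi|^2dt$ has bounded $\mathbb Q$-moments of all orders. In particular $\|\phi\|_{\mathbb P}\le C$.

In case (A) we have $\xi=M$ and $\pi^*=\pi$. In case (B) we have $[M-\xi,R]=0$, so $\pi^*$ is the orthogonal projection of $\pi$ onto the attainable claims. In both cases $\xi$ has bounded drift and covariance under $\mathbb P$. Therefore
$$\mathcal E(y,\theta)=\mathbb E_{\mathbb P}\Big(\pi^*-y-\int_0^1\theta\cdot d\xi\Big)^2\le2(y-\mathbb E_{\mathbb Q}\pi)^2+C\|\theta-\phi\|_{\mathbb P}^2.\tag{2}$$

The next bound follows from a standard argument for ridge regression; compare [26].

**Proposition 1.** *If $\sup_t\mathbb E_{\mathbb P}\big[\mathsf k(Z|_{[0,t]},Z|_{[0,t]})^2\big]\le C$, then*
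$$\mathbb E\hat{\mathcal E}\le C\inf_{f\in\mathcal H_K}\big\{\|\theta^f-\phi\|_{\mathbb P}^2+\lambda\|f\|^2\big\}+C\lambda .$$

*Proof.* Put $\Psi=(1,\Phi_Z)$. The BDG inequality in Hilbert space gives $\mathbb E\|\Psi\|^4\le C$. Let $\omega_\lambda$ minimise the population version of (1). Then $\lambda\|\omega_\lambda\|^2\le1$, so the vector $\zeta=(\pi-\langle\omega_\lambda,\Psi\rangle)\Psi$ satisfies $\mathbb E\|\zeta\|^2\le C/\lambda$. The normal equation is $\mathbb E\zeta=\lambda\omega_\lambda$.

With $\hat\omega=(\hat y,\hat f)$ and $T_N=N^{-1}\sum_i\Psi_i\otimes\Psi_i$, the empirical normal equation gives
$$\hat\omega-\omega_\lambda=(T_N+\lambda)^{-1}\frac1N\sum_i(\zeta_i-\mathbb E\zeta).$$
Hence $\mathbb E\|\hat\omega-\omega_\lambda\|^2\le C/(N\lambda^3)=C\lambda$. By the equality in (2), $\hat{\mathcal E}\le2\mathcal E(\omega_\lambda)+C\|\hat\omega-\omega_\lambda\|^2$. Now compare $\omega_\lambda$ with $(\mathbb E_{\mathbb Q}\pi,f)$ and use the inequality in (2). $\square$

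To approximate $\phi$, we replace it by a local regression coefficient. For $h\in(0,1/4]$ and $t\le1-h$, set
$$\Sigma_t=\mathbb E_{\mathbb Q}[M_{t,t+h}M_{t,t+h}^\top\mid\mathcal F_t],\qquad p_t=\Sigma_t^{-1}\,\mathbb E_{\mathbb Q}[\pi M_{t,t+h}\mid\mathcal F_t].$$
For $t>1-h$ set $p_t=0$. We also define the *splice* of two paths $x,x'$ at time $t$ by
$$(x\oplus_tx')_s=x_{s\wedge t}+x'_{s\vee t}-x'_t .$$

**Lemma 1.** *If $\varsigma:[0,1]\to[0,1]$ is Borel and $|\varsigma(t)-t|\le h$ for all $t$, then $\|p_{\varsigma(\cdot)}-\phi\|_{\mathbb P}^2\le Ch^\gamma$.*

**Lemma 2.** *There is $\alpha=\alpha(n,\kappa)\in(0,1]$ such that the following holds for each $t\le1-h$. There are a $\mathcal G_t$-measurable vector $w_t$ with $\mathbb E_{\mathbb P}[|w_t|^2\mid\mathcal F_t]\le C/h$ and a version of*
$$F_t(x,z)=\mathbb E_{\mathbb P}[\pi(x\oplus_tZ)\,w_t\mid Z_t=z]$$
*such that $p_t=F_t(Z,Z_t)$ almost surely, $|F_t|\le Ch^{-1/2}$, and*
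$$|F_t(x,z)-F_t(x',z')|\le Ch^{-2}\Big(\sup_{s\le t}|x_s-x'_s|+|z-z'|^{\alpha/4}\Big).$$

Both lemmas are proved in Appendix B.

## 3 Kernels for Model-Free Hedging

### 3.1 The Signature Kernel

Let $\mathrm{Sig}_t$ be the Stratonovich signature of the time-augmented path on $[0,t]$. The signature kernel [25] is the $\ell^2$ inner product of two such signatures.

**Theorem 2.** *Let $\mathsf k$ be the untruncated signature kernel. In cases (A) and (B),*
$$\sup_{\mathbb P}\ \sup_{\pi\in\Pi}\ \mathbb E\hat{\mathcal E}\longrightarrow0\qquad\text{as }N\to\infty\text{ and }\Delta\to0 ,$$
*where $\mathbb P$ ranges over all laws in $\mathcal P(n,\kappa)$ allowed in the respective case.*

*Proof.* In Itô form the signature solves
$$d\,\mathrm{Sig}=\mathrm{Sig}\otimes\Big(e_0\,dt+\sum_ie_i\,dZ^i+\tfrac12\sum_{i,j}a^{ij}e_i\otimes e_j\,dt\Big).$$
Right multiplication by a letter is an isometry of $\ell^2$. Applying the BDG and Gronwall inequalities to the truncations gives $\sup_t\mathbb E\|\mathrm{Sig}_t\|^4\le C$ and $\mathbb E\|\mathrm{Sig}_t-\mathrm{Sig}_s\|^2\le C|t-s|$. In particular, Proposition 1 applies.

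Fix $\varepsilon>0$ and $h\le1/4$ with $1/h\in\mathbb N$, and put $\varsigma(t)=h\lfloor t/h\rfloor$. We claim that there is a finite set $\mathcal L$ of $\mathbb R^n$-valued finite linear combinations of signature coordinates, independent of $\mathbb P$ and $\pi$, such that
$$\min_{\ell\in\mathcal L}\|\ell(\mathrm{Sig}_\cdot)-p_{\varsigma(\cdot)}\|_{\mathbb P}\le3\varepsilon .$$

First, replace $Z$ in the first argument of $F_{ih}(Z,Z_{ih})$ by its linear interpolation on a fine grid containing the multiples of $h$. By Lemma 2, one grid makes the $L^2$ error at most $\varepsilon$ for all $\mathbb P$, $\pi$ and $i$. The result has the form $G(v)$, where $v$ lists the grid values of $Z$ up to time $ih$. The function $G$ ranges over a bounded equicontinuous family.

Second, the functions $G(v)e^{-|v|}$ form a relatively compact subset of $C_0$. Polynomials multiplied by $e^{-|v|}$ are dense in $C_0$. Indeed, if a finite signed measure $m$ annihilates them, then $e^{-|v|}m$ has a real-analytic Fourier transform with zero Taylor series at the origin. Since $\sup_{\mathbb P}\mathbb Ee^{2|v|}<\infty$, we can replace $G$, at cost $\varepsilon$, by a polynomial from a fixed finite list.

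Third, each resulting monomial contributes a process
$$\mathbf 1_{[ih,(i+1)h)}(t)\prod_l\int_0^t\mathbf 1_{[0,r_l]}(s)\,dZ^{j_l}_s,\qquad r_l\le ih .$$
Approximate all the indicators by polynomials in $L^2[0,1]$. By the BDG and Hölder inequalities, the processes converge in $\|\cdot\|_{\mathbb P}$, uniformly in $\mathbb P$. By the shuffle identity, the approximants are finite linear combinations of signature coordinates. This proves the claim.

Each $\ell\in\mathcal L$ defines an element of $\mathcal H_K$. Proposition 1 and Lemma 1 give
$$\mathbb E\hat{\mathcal E}\le C(h^\gamma+\varepsilon^2)+C_{\mathcal L}(\Delta+\lambda).$$
Let $N\to\infty$ and $\Delta\to0$, and then let $\varepsilon,h\to0$. $\square$

### 3.2 The Splice Kernel

The proof of Theorem 2 approximates functions of ever more path values, and so it gives no polynomial rate. Lemma 2 points to a better choice of features. The hedge is an average of the payoff over continuations of the current history, and the weights depend only on the current state.

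Let $Y^1,\dots,Y^N$ be a second sample from $\mathbb P$, independent of the first. Define the *splice kernel*
$$\mathsf k\big(x|_{[0,s]},x'|_{[0,t]}\big)=e^{-|(s,x_s)-(t,x'_t)|}\ \frac1N\sum_{j=1}^N\pi(x\oplus_sY^j)\,\pi(x'\oplus_tY^j).\tag{3}$$
This is a random-feature kernel in the sense of [23]. Joining observed paths at nearby states is also the idea behind the matched-block bootstrap [4]. For $\Delta>0$ and a uniform grid, solving (1) takes a number of operations and payoff evaluations that is polynomial in $N$ and $1/\Delta$.

**Theorem 3 (Polynomial rate).** *Let $\mathsf k$ be the splice kernel. There are $C,\gamma>0$, depending only on $n$ and $\kappa$, such that in cases (A) and (B), for every $\pi\in\Pi$ and every $N$,*
$$\mathbb E\hat{\mathcal E}+\mathbb E\big|\hat y-\mathbb E_{\mathbb Q}\pi\big|^2\le C\big(N^{-\gamma}+\Delta^\gamma\big).$$

*Proof.* We have $\hat y-\mathbb E_{\mathbb Q}\pi=\mathbb E_{\mathbb P}\big[D_1(\hat y+\langle\hat f,\Phi_Z\rangle-\pi^*)\big]$. By (2) and Cauchy–Schwarz, it is enough to bound $\mathbb E\hat{\mathcal E}$.

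The kernel is bounded by $1$, so Proposition 1 applies conditionally on the $Y^j$. Taking $f=0$ shows that $\mathbb E\hat{\mathcal E}\le C$. We now construct a better $f$. Fix $h\le1/4$ with $h\ge2\Delta$, and put $\varrho=h^{10/\alpha}$.

*Step 1: the comparison strategy.* Let $\chi\ge0$ be smooth and supported in $[-1,1]$, with $\sum_{i\in\mathbb Z}\chi(\cdot-i)=1$. For integers $i\ge0$ and points $I\in\varrho\mathbb Z^n$, set
$$\chi_i(t)=\chi(\varrho^{-4}t-i),\qquad\chi_I(z)=\prod_l\chi\big((z^l-I^l)/\varrho\big),\qquad s_i=(i-1)^+\varrho^4 .$$
If $t\in[0,1]$ and $\chi_i(t)>0$, then $0\le t-s_i\le2\varrho^4$.

Let $A_{i,I}=\{x:|x_{s_i}-I|_\infty\le2\varrho\}$. Call $(i,I)$ *retained* if $s_i\le1-h$ and $\mathbb P(A_{i,I})\ge\varrho^{2n+1}$. There are at most $C\varrho^{-2n-5}$ retained pairs. Define
$$g_j(t,z)=\sum_{(i,I)\text{ retained}}\chi_i(t)\chi_I(z)\,\frac{w_{s_i}(Y^j)\,\mathbf 1_{A_{i,I}}(Y^j)}{\mathbb P(A_{i,I})},$$
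$$f(x|_{[0,t]})=\frac1N\sum_{j=1}^N\pi(x\oplus_tY^j)\,g_j(t,x_t).$$

The RKHS of the exponential factor in (3) is the Sobolev space $H^{n/2+1}(\mathbb R^{1+n})$. Hence $f\in\mathcal H_K$ and $\|f\|^2\le CN^{-1}\sum_j\|g_j\|^2_{H^{n/2+1}}$. The number of terms in $g_j$, their derivatives and their denominators are all controlled by powers of $\varrho$. Together with $\mathbb E|w_{s_i}|^2\le C/h$, this gives a constant $C_2\ge1$ such that
$$\mathbb E\|f\|^2\le Ch^{-C_2},\qquad\mathbb E\big|f(x|_{[0,t]})-\bar f(x|_{[0,t]})\big|^2\le Ch^{-C_2}/N\tag{4}$$
for every history. Here $\bar f$ is the mean of $f$ over the second sample:
$$\bar f(x|_{[0,t]})=\sum_{(i,I)\text{ retained}}\chi_i(t)\chi_I(x_t)\,\mathbb E\big[\pi(x\oplus_tY)\,w_{s_i}(Y)\mid Y\in A_{i,I}\big].\tag{5}$$
Note that $|\bar f|\le Ch^{-1/2}$.

*Step 2: the bias.* Fix $t$. Call a path $x$ *good* if both of the following hold:

- $x$ oscillates by at most $\varrho$ on $[(t-2\varrho^4)^+,t]$;
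- every pair with $\chi_i(t)\chi_I(x_t)>0$ and $s_i\le1-h$ is retained.

Under the first condition, $x\in A_{i,I}$ for each such pair. At most two values of $i$ are involved, and at most $C\varrho^{-2n}$ values of $I$ are involved when $|x_t|\le1/\varrho$. Therefore
$$\mathbb P(Z\text{ is not good})\le C\varrho^2+\mathbb P(|Z_t|>1/\varrho)+C\varrho^{-2n}\varrho^{2n+1}\le C\varrho .$$

Let $x$ be good. For each pair contributing to (5),
$$\|x\oplus_tY-x\oplus_{s_i}Y\|_\infty\le\varrho+\operatorname{osc}_{[s_i,t]}Y .$$
Since $A_{i,I}\in\mathcal F_{s_i}$, the conditional expectation in (5) is within $Ch^{-1/2}\varrho$ of $\mathbb E[F_{s_i}(x,Y_{s_i})\mid Y\in A_{i,I}]$. By Lemma 2, the latter is within $Ch^{-2}\varrho^{\alpha/4}=Ch^{1/2}$ of $F_{s_i}(x,x_{s_i})$. Using the bound $Ch^{-1/2}$ on the remaining paths, we obtain
$$\mathbb E_{\mathbb P}\Big|\bar f(Z|_{[0,t]})-\sum_i\chi_i(t)\,p_{s_i}\Big|^2\le Ch+C\varrho/h\le Ch.\tag{6}$$

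*Step 3: conclusion.* Apply (6) at time $\tau(t)$. The sum is then a convex combination of two terms $p_{\varsigma_1(t)}$ and $p_{\varsigma_2(t)}$, with $|\varsigma_l(t)-t|\le\Delta+2\varrho^4\le h$. Lemma 1, (4) and Proposition 1 yield
$$\mathbb E\hat{\mathcal E}\le C\big(h^\gamma+N^{-1/4}h^{-C_2}\big).$$
Take $h=\max(2\Delta,N^{-1/(8C_2)})$. If this exceeds $1/4$, use the bound $\mathbb E\hat{\mathcal E}\le C$ instead. $\square$

**Remark 1.** Let $\pi\in L^2(\mathbb P)$ and suppose that $\pi'/L\in\Pi$. Train on $\pi'/L$ and multiply the hedge by $L$. Its mean excess risk for $\pi$ is at most
$$2\,\mathbb E_{\mathbb P}(\pi-\pi')^2+CL^2(N^{-\gamma}+\Delta^\gamma).$$
The tails of $\|Z\|_\infty$ are uniformly Gaussian. Clipping the path therefore gives polynomial rates for European, Asian and lookback calls, whether $Z$ represents prices or log-prices. This includes the Black–Scholes market used in the experiments of [21].

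## 4 A General Regularity Theory

### 4.1 General Setting

Until Section 4.4, $Z$ is any $\kappa$-elliptic process, not necessarily Markov, and $M$ is its martingale part. Write
$$Q_r(t,z)=(t,t+r^2)\times B_r(z),\qquad Q_r=Q_r(0,0).$$
Hölder continuity refers to the parabolic distance $|z-z'|+|t-t'|^{1/2}$.

For a square-integrable martingale $L$, define the *one-period hedging error*
$$e_L(s,t)=\min_{p\in\mathbb R^n}\mathbb E\big[(L_{s,t}-p\cdot M_{s,t})^2\mid\mathcal F_s\big].$$
Martingale increments are orthogonal, so $\mathbb Ee_L$ is superadditive. For the same reason, $\sum_i\mathbb Ee_L(t_i,t_{i+1})$ is the squared $L^2$ distance from $L_{0,1}$ to the integrals of $\{t_i\}$-strategies against $M$.

If $s=s_0<\dots<s_m=t$ are equally spaced, the *gain from rebalancing* is
$$g_L^m(s,t)=e_L(s,t)-\sum_{i<m}\mathbb E[e_L(s_i,s_{i+1})\mid\mathcal F_s]\ge0 .$$
Neither $e_L$ nor $g_L^m$ changes when a fixed linear function of $M$ is added to $L$.

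**Proposition 2.** *Let $\beta\in(0,1]$. Let $u$ be $\beta$-Hölder with constant $1$ on $[0,1]\times\mathbb R^n$, and suppose that $U_t=u(t,Z_t)$ is a martingale. Then, for every partition $\{t_i\}$ of mesh at most $h$,*
$$\sum_i\mathbb Ee_U(t_i,t_{i+1})\le Ch^\gamma ,$$
*where $C$ and $\gamma>0$ depend only on $n$, $\kappa$ and $\beta$.*

We first show that if rebalancing gains little on some interval, then $u$ is nearly affine at that scale. We then sum over scales by a form of Widman's hole-filling argument [28]. The local statement is related in spirit to the weighted Poincaré inequalities for solutions in [8]. It uses only the projection of the martingale onto finitely many trading dates, and no gradient.

### 4.2 The Local Estimate

**Lemma 3.** *For every $\eta\in(0,1)$ there are $\delta\in(0,1)$ and $m=4^l$, with $l\ge1$, depending only on $n,\kappa,\eta$, such that the following holds. Suppose that $|b|\le\delta$. Let $v$ be continuous on $[0,1]\times\mathbb R^n$, with*
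$$v(t,Z_t)=v(0,0)+L_t+\int_0^t\beta_s\,ds,$$
*where $L$ is a continuous square-integrable martingale and $|\beta_s|\le\delta$. If*
$$\operatorname{osc}_{Q_1}v\le1,\qquad e_L(0,1)\le1,\qquad g_L^m(0,1)\le\delta^2,$$
*then $\operatorname{osc}_{Q_{1/2}}(v-q\cdot z)\le\eta$ for some $q\in\mathbb R^n$.*

*Proof.* Let $q$ attain the minimum in $e_L(0,1)$, and put $W=L-q\cdot M$. Then $\mathbb EW_1^2\le1$. By Pythagoras' theorem, the projection of $W_1$ onto the integrals of $\{i/m\}$-strategies has squared norm $g_L^m(0,1)$. So, for a bounded strategy $H$ and $H^m_t=H_{\lfloor mt\rfloor/m}$,
$$\Big|\mathbb E\Big[W_1\int_0^1H\cdot dM\Big]\Big|\le\sqrt\kappa\,\big(\delta\|H^m\|_{\mathbb P}+\|H-H^m\|_{\mathbb P}\big).\tag{7}$$

Let $\nu$ be the exit time of $Z$ from $B_1$, capped at $1$. Then $\mathbb E\nu\ge c$ and $|L_\nu|\le2$. It follows that $\kappa^{-1}|q|^2\,\mathbb E\nu\le\mathbb E(L_\nu-W_\nu)^2\le9$, and so $|q|\le C$.

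Put $w=v-v(0,0)-q\cdot z$. Then $|w(t,Z_t)-W_t|\le C\delta$ for all $t$. By Lemma 5, $w$ is $\alpha$-Hölder with constant $C$ on $[0,1/4]\times B_{3/4}$.

Suppose that $|w|>\eta/2$ at some point of $Q_{1/2}$. After changing signs, we may assume that $w<-\eta/2$ there. By Hölder continuity, there are $\rho=\rho(\eta)\in(0,1/4)$, $t_*\in[\rho^2,1/4]$ and $z_*\in B_{1/2}$ such that
$$w(t_*,\cdot)\le-\eta/3\quad\text{on }B_\rho(z_*).$$
Let $\Theta$ be the barrier of Lemma 4 with radius $\rho$ and velocity $z_*/t_*$. The function $\Theta(t_*,\cdot)$ vanishes outside $B_\rho(z_*)$. If $\delta$ is small, we therefore have $W_{t_*}\le-\eta/4$ whenever $\Theta(t_*,Z_{t_*})>0$.

Choose a convex $C^2$ function $\psi\ge0$, with bounded first and second derivatives, that vanishes on $(-\infty,-\eta/4]$ and has $\psi(0)=1$. The process $\psi(W_t)\Theta(t,Z_t)$ equals $\rho^6$ at time $0$ and vanishes at time $t_*$.

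Apply Itô's formula to this process. The stochastic integrals are true martingales. The term containing $\psi''$ and the term containing the drift of $\Theta$ are nonnegative. Only the cross variation remains, and we get
$$0\ge\rho^6+\mathbb E\Big[W_1\int_0^1H\cdot dM\Big],\qquad H_t=\psi'(W_t)\,\nabla\Theta(t,Z_t)\,\mathbf 1_{t<t_*}.$$

The functions $\psi'$ and $\nabla\Theta$ are bounded and Lipschitz, with constants $C_\eta$. Moreover,
$$\int_0^1\mathbb E\big(W_t-W_{\lfloor mt\rfloor/m}\big)^2dt\le\frac{\mathbb EW_1^2}{m}\le\frac1m,$$
and the corresponding integral for $Z$ is at most $C/m$. Hence $\|H-H^m\|^2_{\mathbb P}\le C_\eta/m$. Now (7) gives $\rho^6\le C_\eta(\delta+m^{-1/2})$. This is false for small $\delta$ and large $m$. $\square$

### 4.3 Summing over Scales

*Proof of Proposition 2.* Extend $u$ by $u(t,\cdot)=u(1,\cdot)$ for $t>1$. For $t\in[0,1]$ and $r>0$, define
$$\sigma_r(t)=\min_{p\in\mathbb R^n}\ \operatorname{osc}_{Q_r(t,Z_t)}(u-p\cdot z),$$
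and let $q_r$ be a minimiser. Comparison with $p=0$ gives $\sigma_r\le Cr^\beta$ and $|q_r|\le Cr^{\beta-1}$. Abbreviate $e_r=e_U(t,t+r^2)$ and $g_r=g^m_U(t,t+r^2)$.

*Step 1: improvement of flatness.* For $t+r^2\le1$, almost surely,
$$\sigma_{r/2}^2\le\eta^2(\sigma_r^2+e_r)+C_\eta\big(g_r+r^{2+2\beta}\big).\tag{8}$$
If $\kappa r>\delta$, this follows from $\sigma_{r/2}\le Cr^\beta$. Otherwise, condition on $\mathcal F_t$ and put
$$A^2=\sigma_r^2+e_r+\delta^{-2}\big(g_r+\kappa^2|q_r|^2r^4\big)+r^{2+2\beta}.$$
The process $s\mapsto r^{-1}Z_{t,t+r^2s}$ and the function
$$v(s,z)=A^{-1}\big(u(t+r^2s,Z_t+rz)-r\,q_r\cdot z\big)$$
satisfy the hypotheses of Lemma 3. Hence $\sigma_{r/2}\le\eta A$, which gives (8).

*Step 2: flatness controls the hedging error.* For $t+r^2\le1$, almost surely,
$$e_r\le C\sum_{j\ge0}16^{-j}\sigma_{2^jr}^2+Cr^{2+2\beta}.\tag{9}$$
Indeed, $2\rho|q_{2\rho}-q_\rho|\le\sigma_\rho+\sigma_{2\rho}\le2\sigma_{2\rho}$ for every $\rho$. Thus $u-q_r\cdot z$ oscillates by at most $5\cdot2^j\sigma_{2^jr}$ on the closure of $Q_{2^jr}(t,Z_t)$.

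Consider the least $j\ge0$ with $|Z_{t,t+r^2}|\le2^jr$. By the Gaussian tail bound, it takes the value $j$ with conditional probability at most $C\,64^{-j}$. This bounds $\mathbb E[(U_{t,t+r^2}-q_r\cdot Z_{t,t+r^2})^2\mid\mathcal F_t]$ by the first term in (9). Replacing $Z$ by $M$ changes the increment by at most $\kappa|q_r|r^2$, which accounts for the second term.

*Step 3: hole-filling.* Extend $U$, $M$ and the filtration constantly outside $[0,1]$. Define
$$S_k=4^k\int_0^1\mathbb E\,\sigma_{2^{-k}}(t)^2\,dt\quad(k\in\mathbb Z),\qquad E_k=4^k\int_{\mathbb R}\mathbb E\,e_U(t,t+4^{-k})\,dt\quad(k\ge0).$$
Each $S_k$ is finite, and $S_k\le C$ for $k\le0$. Also $E_k\le\mathbb EU_{0,1}^2\le C$. Since $m=4^l$,
$$4^k\int_{\mathbb R}\mathbb E\,g_U^m(t,t+4^{-k})\,dt=E_k-E_{k+l}.$$

Take expectations in (8) and (9), and integrate in $t$. Windows that cross $0$ or $1$ contribute at most $C4^{-\beta k}$, by Hölder continuity. For $k\ge0$ we obtain
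$$S_{k+1}\le4\eta^2(S_k+E_k)+C_\eta(E_k-E_{k+l})+C_\eta4^{-\beta k},\tag{10}$$
$$E_k\le C_1\sum_{j\ge0}4^{-j}S_{k-j}+C4^{-\beta k},\tag{11}$$
where $C_1$ does not depend on $\eta$.

Let $1<\vartheta\le2^\beta$ and $J\ge l$. Put $\mathsf S=\sum_{k=0}^J\vartheta^kS_k$ and $\mathsf E=\sum_{k=0}^J\vartheta^kE_k$. From (11) we get $\mathsf E\le2C_1\mathsf S+C$. A shift of the index gives
$$\sum_{k=0}^J\vartheta^k(E_k-E_{k+l})\le\sum_{k<l}\vartheta^kE_k+(1-\vartheta^{-l})\,\mathsf E .$$
So (10) implies, with constants independent of $\vartheta$ and $J$,
$$\mathsf S\le8\eta^2(\mathsf S+\mathsf E)+C_\eta(1-\vartheta^{-l})\,\mathsf E+C_\eta .$$
First choose $\eta$ so that $8\eta^2(1+2C_1)\le1/4$. Then choose $\vartheta$ so close to $1$ that $2C_1C_\eta(1-\vartheta^{-l})\le1/4$. It follows that $\mathsf S$ and $\mathsf E$ are bounded independently of $J$. Hence $E_k\le C\vartheta^{-k}$.

*Step 4: arbitrary partitions.* We may assume that $h\le1/2$. Choose $k\ge0$ with $2h\le4^{-k}<8h$. Each cell of the partition lies in $[t,t+4^{-k}]$ for a set of $t$ of length at least $4^{-k}/2$. By superadditivity,
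$$\sum_i\mathbb Ee_U(t_i,t_{i+1})\le2E_k\le Ch^\gamma.\qquad\square$$

### 4.4 Path-Dependent Claims

*Proof of Theorem 1.* Let $\pi\in\Pi$ and $\ell\in[h,1]$. Choose points $0=s_0<\dots<s_J=1$ of $\mathcal T$ whose gaps lie in $[\ell,3\ell]$. Let
$$\pi_\ell=G(Z_{s_1},\dots,Z_{s_J})$$
be the payoff of the linear interpolation of $Z$ at these points. The function $G$ is bounded by $1$ and is $1$-Lipschitz for the norm $\max_j|z_j|$. Bounding the largest oscillation over the $J$ intervals by fourth moments gives $\mathbb E(\pi-\pi_\ell)^2\le C\ell^{1/2}$.

Fix $j$, and fix the first $j-1$ arguments $x$ of $G$. With the operators $P_{t,z}$ of Corollary 1, define
$$u(s_j,z)=P_{s_j,z}\,G(x,z,Z_{s_{j+1}},\dots,Z_{s_J}),\qquad u(t,z)=P_{t,z}\,u(s_j,Z_{s_j})\quad(s_{j-1}\le t<s_j).$$
For $j=J$, the first formula means $u(1,z)=G(x,z)$. These expressions are Lipschitz in the frozen arguments, so we may substitute past values of $Z$ for them. With $x=(Z_{s_1},\dots,Z_{s_{j-1}})$, this gives $u(t,Z_t)=\mathbb E[\pi_\ell\mid\mathcal F_t]$ on $[s_{j-1},s_j]$.

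Rescale this interval parabolically to $[0,1]$. By (13), the function $u(1,\cdot)$ is $\alpha$-Hölder with constant $C$. Consequently
$$|u(t,z)-u(1,z)|\le C(1-t)^{\alpha/2}.$$
This holds first at $z=Z_t$ almost surely, and then at every $z$, by continuity and full support.

Take two points at parabolic distance $\rho<1$, and let $t$ be the earlier time. If $1-t>\rho$, use (13). If $1-t\le\rho$, use the last display and the regularity of $u(1,\cdot)$. In both cases the values of $u$ differ by at most $C\rho^{\alpha/2}$. Since $|u|\le1$, the function $u$ is $(\alpha/2)$-Hölder with constant $C$.

Apply Proposition 2 conditionally on $\mathcal F_{s_{j-1}}$, and sum over $j$. The squared distance from $\pi-\mathbb E\pi$ to the integrals of $\mathcal T$-strategies is at most
$$C\ell^{1/2}+C\ell^{-1}(h/\ell)^\gamma .$$
For $\ell=h^{\gamma/4}$ this is at most $Ch^{\gamma/8}$.

The integrals of strategies against $M$ form a closed subspace of $L^2$, and $\Pi$ spans a dense subspace of $L^2$. Letting $h\to0$ proves (i). Part (ii) follows from the Itô isometry and ellipticity. $\square$

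## 5 Lower Bounds

A *learning rule* is a measurable map from $N$ continuously observed paths to a capital and a progressively measurable trading process. Its risk is counted as infinite if that process is not square-integrable. The rule may know $\pi$, $n$ and $\kappa$. In this section we are in case (A), with $R=Z$.

**Theorem 4.** *There are absolute constants $C_0,\kappa_0$, and constants $c_n>0$ depending only on $n$, with the following property. Let $n\ge4$ and $\kappa\ge\kappa_0$, and let*
$$\pi=\tfrac14F(Z_1^1,Z_1^2)\in\Pi,\qquad F(x_1,x_2)=\cos x_1+\cos x_2+\cos(x_1+x_2).$$
*For every $N$ and every learning rule, there is a martingale law in $\mathcal P(n,\kappa)$ under which the mean excess risk is at least*
$$c_n\,N^{-C_0/(n\log\kappa)} .$$

*Proof.* Going backwards in time, we transfer the oscillation of the payoff to ever finer scales. Transfers between modes of this kind also appear in counterexamples to unique continuation [20]. Put $\Lambda=\sqrt\kappa$. Let $\epsilon\in(0,1/2)$ be a small absolute constant, and assume that $\Lambda\ge1/\epsilon$.

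*Step 1: the modes.* The Hessian of $F$ never vanishes, because the three cosines have no common zero. By periodicity, its Frobenius norm is bounded below. Also,
$$B:D^2F=-F\qquad\text{for}\qquad B=\begin{pmatrix}1&-1/2\\-1/2&1\end{pmatrix}.$$
Let $z^{(j)}$ be the pair $(z^1,z^2)$ for even $j$ and $(z^3,z^4)$ for odd $j$. Fix $k\ge1$, and put $F_j(z)=F(\Lambda^jz^{(j)})$ for $0\le j<k$.

Let $\bar z\in\mathbb R^{n-2}$ denote the coordinates outside the pair $z^{(k-1)}$. Given signs $\varepsilon_I\in\{\pm1\}$, put
$$F_k(z)=\frac1n\sum_{I\in\mathbb Z^{n-2}}\varepsilon_I\,\psi(\Lambda^k\bar z-I).$$
Here $\psi$ is a tensor power of a fixed nonzero smooth function with values in $[0,1]$ and support in $(0,1)$. For all $j\le k$, the function $F_j$ is bounded by an absolute constant, and its Laplacian is bounded by an absolute constant times $\Lambda^{2j}$.

*Step 2: the model.* Let $t_0=1$ and $t_{j+1}=t_j-\Lambda^{-2j}/4$, so that $t_k\ge2/3$. For $j<k$ and $t\in[t_{j+1},t_j]$, put $s=\Lambda^{2j}(t_j-t)$ and
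$$u(t,\cdot)=e^{-1/8}\sum_{i<j}\epsilon^iF_i+e^{-s/2}\epsilon^jF_j+4s\,\epsilon^{j+1}F_{j+1}.$$
The function $u$ is continuous on $[t_k,1]\times\mathbb R^n$, and $u(1,Z_1)=4\pi$.

On $[t_{j+1},t_j)$, let $a^0$ be block diagonal, equal to $B$ on the pair $z^{(j)}$ and to $\Lambda^{-2}\mathrm{Id}$ on the other coordinates. The operator $\partial_t+\frac12a^0:D^2$ annihilates the middle term of $u$. Let $r$ be the result of applying this operator to $u$, and let $H$ be the Hessian of $u$ in the pair $z^{(j)}$. Since $(\epsilon\Lambda^2)^{-1}\le\epsilon$, we have, with absolute constants,
$$|r|\le C\epsilon\,(\epsilon\Lambda^2)^j,\qquad|H|\ge(c-C\epsilon)(\epsilon\Lambda^2)^j .$$

Define $a=a^0-2rH/|H|^2$, where the correction acts on the block of $z^{(j)}$. For small $\epsilon$, the correction has norm at most $1/4$. Then
$$\kappa^{-1}\mathrm{Id}\le a\le2\,\mathrm{Id},\qquad\partial_tu+\tfrac12a:D^2u=0 .$$
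On $[0,t_k)$ put $a=\mathrm{Id}$.

The matrix $a^{1/2}$ is Lipschitz in $z$. So the driftless equation with this diffusion matrix has a unique strong solution, and its law belongs to $\mathcal P(n,\kappa)$. By Theorem 1 the optimal risk is zero. By Itô's formula, $\mathbb E[\pi\mid\mathcal F_{t_k}]=u(t_k,Z_{t_k})/4$.

*Step 3: unobserved signs.* We use Assouad's method. Choose the signs independently and uniformly, and drive all paths by Brownian motions independent of the signs.

The sign $\varepsilon_I$ affects $a$ only when $t\in[t_k,t_{k-1})$ and $\bar z$ lies in the cube $\Lambda^{-k}(I+[0,1]^{n-2})$. At time $t_k$, the vector $\bar Z$ has a bounded Gaussian density. On $[t_k,t_{k-1}]$ it then moves like $\Lambda^{-k}$ times a standard Brownian motion run for time $1/4$. So a path visits this space-time cell with probability at most $C_n\Lambda^{-k(n-2)}$.

Take the least $k\ge1$ with $\Lambda^{k(n-2)}\ge2C_nN$. The event $A_I$ that no training path visits the cell then has probability at least $1/2$. By pathwise uniqueness, flipping $\varepsilon_I$ changes neither $A_I$ nor the training data on $A_I$. It also leaves a new path unchanged up to time $t_k$. Hence, on $A_I$, it leaves the trader's wealth at time $t_k$ unchanged.

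On the other hand, $\mathbb E[\pi\mid\mathcal F_{t_k}]$ contains the term $\varepsilon_I\,\epsilon^k\psi(\Lambda^k\bar Z_{t_k}-I)/(4n)$. Wealth is a martingale, so conditional Jensen's inequality and averaging over the flip show that the mean risk is at least
$$\frac{\epsilon^{2k}}{16n^2}\sum_I\mathbb P(A_I)\,\mathbb E\,\psi(\Lambda^k\bar Z_{t_k}-I)^2\ge c_n\epsilon^{2k}.$$
The last inequality holds because $\Lambda^k\bar Z_{t_k}$, reduced modulo $\mathbb Z^{n-2}$, has a density bounded below by a constant depending only on $n$. Finally,
$$k\le1+\frac{\log(2C_nN)}{(n-2)\log\Lambda},$$
which gives the stated bound for some choice of signs. $\square$

**Remark 2.** The constant $c_n$ does not depend on $\kappa$. Letting $\kappa\to\infty$ shows that no rule converges uniformly without a lower bound on the covariance.

The Markov property cannot be dropped either. Let $n=1$ and $\pi=\cos Z_1$. Let $Z$ be Brownian until time $1/2$. Afterwards, let its variance rate be $1$ or $2$ according to a coin attached to the interval $[ir,(i+1)r)$ that contains $Z_{1/2}$. Each such market is complete and $2$-elliptic. For fixed $N$ and small $r$, the argument of Step 3, applied at time $1/2$, bounds the mean risk below by an absolute constant.

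## 6 Conclusion

Kernel hedging admits a guarantee that is uniform over models with no regularity. Over uniformly elliptic Markov markets, it learns prices and hedges of Lipschitz path-dependent claims at a polynomial rate, although the volatility cannot be learned uniformly. The reason is that the Markov property and ellipticity already force martingale representation and polynomial regularity of the hedge in time.

The exponents in Theorems 1 and 3 depend on the Krylov–Safonov constant. We have not computed them and do not claim that they match Theorem 4. We prove no rate for the signature kernel. We also do not treat non-quadratic losses, or incomplete markets in which the traded assets have a drift.

## Appendix A: Elliptic Processes Primer

Let $Z$ be $\kappa$-elliptic and let $t+r^2\le1$. Under almost every regular conditional law given $\mathcal F_t$, the process $s\mapsto r^{-1}Z_{t,t+r^2s}$ is $\kappa$-elliptic, with drift at most $\kappa r$. A given continuous square-integrable martingale remains a martingale after time $t$ under almost every such law. The exponential martingale inequality gives
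$$\mathbb P\Big(\sup_{s\le r^2}|Z_{t,t+s}|\ge yr\ \Big|\ \mathcal F_t\Big)\le Ce^{-cy^2}.$$

We use one deep result without proof. It is the Krylov–Safonov estimate [17], in its occupation-time form for Itô processes; see [15, 16], where unbounded drifts are also allowed.

**Krylov–Safonov estimate.** *Let $t+2r^2\le1$. Let $\Gamma$ be a Borel subset of $(t+r^2,t+2r^2)\times B_r(z)$ that contains at least a quarter of its Lebesgue measure. Let $\nu$ be the first exit time of $Z$ from $B_r(z)$ after $t$. Then, on $\{Z_t\in B_{r/2}(z)\}$,*
$$\mathbb E\Big[\int_t^{\nu\wedge(t+2r^2)}\mathbf 1_\Gamma(s,Z_s)\,ds\ \Big|\ \mathcal F_t\Big]\ge c\,r^2.\tag{12}$$

The arguments below are classical. We include them because we work with a single law, and assume neither a transition function nor the strong Markov property.

**Lemma 4 (Barrier).** *Let $\rho\in(0,1]$ and $e\in\mathbb R^n$. There is $A$, depending only on $n,\kappa,\rho$ and an upper bound for $|e|$, such that*
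$$\Theta(t,z)=\exp(At)\,\big(\rho^2-|z-te|^2\big)_+^3$$
*satisfies $\partial_t\Theta+b\cdot\nabla\Theta+\frac12a:D^2\Theta\ge0$. In particular, $Z_t$ has full support for every $t>0$.*

*Proof.* Put $y=z-te$ and $g=\rho^2-|y|^2$. Where $g>0$, the expression equals $\exp(At)$ times
$$Ag^3+6g^2\,y\cdot(e-b)-3g^2\operatorname{tr}a+12g\,y^\top ay\ \ge\ g\big(Ag^2-C'g+12\rho^2/\kappa\big),$$
with $C'$ independent of $A$. This is nonnegative for large $A$. Thus $\mathbb E\Theta(t,Z_t)\ge\rho^6$, and so $\mathbb P(|Z_t-te|<\rho)>0$. $\square$

Let $\mu(dt,dz)=dt\,\mathbb P(Z_t\in dz)$. In the next lemma, oscillations are essential oscillations with respect to $\mu$. By Lemma 4, they agree with ordinary oscillations for continuous functions.

**Lemma 5 (Oscillation).** *There is $\alpha=\alpha(n,\kappa)\in(0,1]$ with the following property. Let $s\le1$, and let $v$ be Borel and bounded on bounded subsets of $[0,s)\times\mathbb R^n$. Suppose that $v(t,Z_t)=V_t$ holds $dt\otimes\mathbb P$-almost everywhere, where $V$ is the sum of a right-continuous $(\mathcal F_{t+})$-martingale and a drift of rate at most $G$ in absolute value. Then, for $\rho\le r$ and $t+r^2\le s$,*
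$$\operatorname{osc}_{Q_\rho(t,z)}v\le C(\rho/r)^\alpha\big(\operatorname{osc}_{Q_r(t,z)}v+Gr^2\big).$$

*Proof.* Suppose that $t+4r^2\le s$, and let $m^-\le m^+$ be the essential bounds of $v$ on $Q_{2r}(t,z)$. By right-continuity, $V$ lies in $[m^-,m^+]$ at all times when the path is in this open cylinder.

After changing the sign of $v$ if necessary, we have $v\le(m^++m^-)/2$ on a Borel set $\Gamma$ that fills at least half of $(t+5r^2/4,t+2r^2)\times B_r(z)$. For $t'\in(t,t+r^2/4)$, the set $\Gamma$ is admissible in (12) with starting time $t'$.

For almost every such $t'$, on $\{Z_{t'}\in B_{r/2}(z)\}$, optional stopping gives
$$m^+-v(t',Z_{t'})\ge\mathbb E\big[(m^+-V_{t''})\mathbf 1_{t''<\nu}\mid\mathcal F_{t'}\big]-2Gr^2,\qquad t''\in[t',t'+2r^2].$$
Average over $t''$ and apply (12). This yields
$$\operatorname{osc}_{Q_{r/2}(t,z)}v\le(1-c)\operatorname{osc}_{Q_{2r}(t,z)}v+2Gr^2 .$$
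Iteration proves the lemma. $\square$

**Corollary 1.** *Let $\mathbb P\in\mathcal P(n,\kappa)$, and let $H$ be bounded and $\mathcal G_s$-measurable. There is a unique continuous function $(t,z)\mapsto P_{t,z}H$ on $[0,s)\times\mathbb R^n$ such that $\mathbb E[H\mid\mathcal F_t]=P_{t,Z_t}H$ almost surely for each $t<s$. It is linear in $H$ and bounded by $\|H\|_\infty$. For $t\le t'<s$,*
$$|P_{t,z}H-P_{t',z'}H|\le C\|H\|_\infty\left(\frac{|z-z'|+|t-t'|^{1/2}}{\sqrt{s-t}}\right)^\alpha.\tag{13}$$

*Proof.* Let $V$ be the right-continuous version of $\mathbb E[H\mid\mathcal F_{t+}]$. For all but countably many $t<s$, it equals $\mathbb E[H\mid\mathcal F_t]$, which is a function of $Z_t$. Let $v(t,Z_t)$ be the conditional expectation of $V$ given $(t,Z_t)$ under $dt\otimes\mathbb P$. Then $v(t,Z_t)=V_t$ almost everywhere, and Lemma 5 applies with $G=0$.

Define $P_{t,z}H$ as the limit, as $\rho\to0$, of the essential supremum of $v$ on $Q_\rho(t,z)$. If $\rho$ exceeds the parabolic distance between the two points in (13), then $Q_\rho(t,z)$ contains all small cylinders based at $(t',z')$. So Lemma 5 gives (13), and it also shows that $P_{\cdot,\cdot}H=v$ holds $\mu$-almost everywhere.

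By right-continuity, $V_t=P_{t,Z_t}H$ for all $t<s$. This variable is $\mathcal F_t$-measurable, so it equals $\mathbb E[H\mid\mathcal F_t]$. Uniqueness, and hence linearity, follow from full support. $\square$

## Appendix B: The Local Regression Hedge

*Proof of Lemma 1.* For $s\le1-h$ we have
$$\Sigma_s=\mathbb E_{\mathbb Q}\Big[\int_s^{s+h}a_r\,dr\ \Big|\ \mathcal F_s\Big]\ge\frac h\kappa\,\mathrm{Id},\qquad p_s=\Sigma_s^{-1}\,\mathbb E_{\mathbb Q}\Big[\int_s^{s+h}a_r\phi_r\,dr\ \Big|\ \mathcal F_s\Big].$$
Hence, for every square-integrable $\mathcal F_s$-measurable $\zeta$,
$$\mathbb E_{\mathbb Q}|p_s-\zeta|^2\le\frac{\kappa^4}h\int_s^{s+h}\mathbb E_{\mathbb Q}|\phi_r-\zeta|^2\,dr.\tag{14}$$

Take the uniform partition with $\lceil h^{-1/2}\rceil$ cells. Theorem 1 provides a strategy $\theta$ on it with $\|\phi-\theta\|^2_{\mathbb Q}\le Ch^{\gamma/2}$.

If $t$ is further than $2h$ from the partition points, then $[\varsigma(t),\varsigma(t)+h]$ lies in the cell of $t$. In that case use (14) with $s=\varsigma(t)$ and $\zeta=\theta_t$. For the other $t$, use (14) with $\zeta=0$, or the fact that $p_s=0$ for $s>1-h$. Let $B$ be the $4h$-neighbourhood of the partition points in $[0,1]$. Integration in $t$ gives
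$$\|p_{\varsigma(\cdot)}-\phi\|^2_{\mathbb Q}\le C\|\phi-\theta\|^2_{\mathbb Q}+C\,\mathbb E_{\mathbb Q}\int_B|\theta_t|^2dt\le Ch^{\gamma/2}+Ch^{1/2}.$$
The last step uses that $B$ occupies a fraction $O(h^{1/2})$ of each cell.

It remains to pass from $\mathbb Q$ to $\mathbb P$. Put $\Xi=\int_0^1|p_{\varsigma(t)}-\phi_t|^2dt$. Since $|p|\le Ch^{-1/2}$, we have $\mathbb E_{\mathbb Q}\Xi^2\le Ch^{-2}$. Therefore
$$\mathbb E_{\mathbb P}\Xi\le h^{-\gamma/4}\,\mathbb E_{\mathbb Q}\Xi+Ch^{-1}\,\mathbb E_{\mathbb Q}\big[D_1^{-2};\ D_1^{-1}>h^{-\gamma/4}\big]^{1/2}.$$
All moments of $D_1^{-1}$ are bounded, so the last expectation is $O(h^q)$ for every $q$. Thus $\mathbb E_{\mathbb P}\Xi\le Ch^{\gamma/4}$. $\square$

*Proof of Lemma 2.* Put
$$w_t=\Sigma_t^{-1}M_{t,t+h}\,D_1/D_t .$$
By the Markov property of $\mathbb Q$, the matrix $\Sigma_t$ is a function of $Z_t$. So $w_t$ is $\mathcal G_t$-measurable. Its conditional second moment is at most $C/h$, by Cauchy–Schwarz. Since $Z=Z\oplus_tZ$, Bayes' formula and the Markov property give $p_t=F_t(Z,Z_t)$. The bound on $|F_t|$ and the Lipschitz bound in $x$ follow from the moment bound on $w_t$.

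For the dependence on $z$, write $F_t(x,z)=\Sigma(z)^{-1}\Gamma(x,z)$. The entries of $\Sigma$ and of $\Gamma(x,\cdot)$ have the form $\mathbb E_{\mathbb Q}[H\mid Z_t=z]$, with
$$H=M^i_{t,t+h}M^j_{t,t+h}\qquad\text{or}\qquad H=\pi(x\oplus_tZ)\,M^i_{t,t+h}.$$
Let $\alpha$ be the exponent of Corollary 1 for $\mathcal P(n,n\kappa)$, and let $\rho\in(0,1]$. If $\rho\ge h$, set $H_\rho=0$. Otherwise, obtain $H_\rho$ from $H$ by deleting the increments of $Z$ and $M$ on $[t,t+\rho]$, and then clipping the result at $\pm\rho^{-\alpha/4}$. The variable $H_\rho$ is then $\mathcal G_{t+\rho}$-measurable.

Deleting the increments costs $C\rho^{1/2}$ in conditional mean. Clipping costs $C\rho^{\alpha/4}$, because the conditional second moments are bounded. Hence
$$\mathbb E_{\mathbb Q}\big[|H-H_\rho|\mid\mathcal F_t\big]\le C\rho^{\alpha/4}.$$
By (13) under $\mathbb Q$, if $|z-z'|\le\rho$ then
$$|P_{t,z}H_\rho-P_{t,z'}H_\rho|\le C\rho^{-\alpha/4}\rho^{\alpha/2}=C\rho^{\alpha/4}.$$

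Let $\rho$ run over the powers of $1/2$, and let $x$ run over a countable dense set. It follows that $\Sigma$ and $\Gamma(x,\cdot)$ are $(\alpha/4)$-Hölder, with constant $C$, on a single set of full measure. Since $|\Sigma^{-1}|\le C/h$ and $|\Gamma|\le C$, the stated bound holds on that set.

For $t>0$ the set is dense, by Lemma 4, and we extend $F_t$ by continuity in $(x,z)$. For $t=0$ we take $F_0$ to be constant in $z$. $\square$
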